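# Relative Stability and Deep Limit of Convolutional Kernel Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for deep convolutional representations compare the effect of a deformation with the norm of the *input*. For normalized kernels and margin bounds, the relevant scale is the norm of the *representation*. We study this relative stability for the multilayer convolutional kernel of Bietti and Mairal, on non-negative signals such as images. When pooling scales grow geometrically, the two norms are exponentially far apart: the representation of an integrable signal decays as a power of the last scale, and its direction converges to that of a single pixel. We nevertheless prove that a deformation of size $\epsilon$ turns the representation at depth $n$ by an angle $O(n\epsilon)$, uniformly over signals, and that the effect of illumination changes is bounded independently of depth. The order $\min(1,n\epsilon)$ is attained for every non-linear kernel and every self-similar architecture with cubic patches in dimension at least two. The proofs rest on the fact that the kernel is monotone and convex in each argument.

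## 1 Introduction

Convolutional networks are expected to treat an image and a slightly deformed copy in the same way. Following Mallat (2012), Bietti and Mairal (2019a, Theorem 7) made this precise for the representation $\Phi_n$ underlying convolutional kernel networks (Mairal, 2016). If $L_\tau x(u)=x(u-\tau(u))$, $\|\nabla\tau\|_\infty\le1/2$, and $\sigma_n$ is the last pooling scale, then
$$\|\Phi_n(L_\tau x)-\Phi_n(x)\|\le\Big(C_1(1+n)\|\nabla\tau\|_\infty+\frac{C_2}{\sigma_n}\|\tau\|_\infty\Big)\|x\|.\tag{1}$$

Any representation can improve such a bound by shrinking, and pooling does shrink. Accordingly, the experiments of that paper divide by $\|\Phi_n(x)\|$ instead of $\|x\|$, and its margin bound involves a predictor $f$ through the products $\|f\|\,\|\Phi_n(x)\|$. This leads to our question: *how much of the stability remains once the representation is normalized?*

### 1.1 Summary of Main Results

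All results concern non-negative signals on $\mathbb R^d$.

- **Decay and collapse.** For self-similar architectures and integrable signals, $\|\Phi_n(x)\|\asymp\sigma_n^{-\gamma}$, with $0<\gamma<d/2$ independent of $x$. The rescaled kernel converges to a kernel of rank one (Theorem 6). Thus (1) controls relative distances only for deformations exponentially small in $n$.
- **Relative stability.** The angle between $\Phi_n(L_\tau x)$ and $\Phi_n(x)$ is $O\big((1+n)\|\nabla\tau\|_\infty+\|\tau\|_\infty/\sigma_n\big)$ for all signals. Multiplying the signal by a field $e^{\omega(u)}$ costs $O(\|\omega\|_\infty)$ at any depth (Theorem 4).
- **Optimality in depth.** For self-similar architectures with $d\ge2$, the worst-case angle under deformations of size $\epsilon$ has exact order $\min(1,n\epsilon)$. It tends to $\pi/2$ when $n\epsilon\to\infty$ (Theorem 8).

### 1.2 Related Work

Bounds of the form (1) have been developed for networks with decomposed filters (Qiu et al., 2018), neural tangent kernels (Bietti and Mairal, 2019b), and scattering transforms (Nicola and Trapasso, 2022; see also Getter and Trapasso, 2026). They measure the error against the size of the input. On the size of the output, Bietti and Mairal (2019a, Appendix C.5) prove $\|\Phi_n(x)\|\ge\|A_n\cdots A_0x\|$, where the $A_k$ are the pooling operators. For integrable non-negative signals this lower bound has order $\sigma_n^{-d/2}$, and we show that a non-linear kernel always does polynomially better.

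Normalized sensitivities were measured by Petrini et al. (2021). Tomasini et al. (2023) derive their scaling for two-pixel images and constant positive filters, on which the network acts linearly. Convergence of correlations to one is known for fully connected kernels (Daniely et al., 2016) and convolutional kernels on a fixed grid (Xiao et al., 2020). Here the domain is unbounded and every layer changes the scale.

We borrow several ideas. Inserting the deformation between layers comes from the proof of (1). Composing convex monotone maps is the principle of input convex networks (Amos et al., 2017). The proof of Theorem 6 is in the spirit of non-linear Perron–Frobenius theory (Lemmens and Nussbaum, 2012), and Proposition 3 is modeled on the monotonicity of Fisher information under Markov kernels. The sets in Theorem 8 adapt a classical construction for dimensions of product sets (Besicovitch and Moran, 1945).

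### 1.3 Notation and Basic Mathematical Tools

We write $\|\cdot\|$ for Hilbert and $L^2$ norms. For a Hilbert-valued map $X$ on $\mathbb R^d$, $|X|$ is the function $u\mapsto\|X(u)\|$, and $\Sigma_X(u,v)=\langle X(u),X(v)\rangle$ is its Gram function. Measures $\mu$ are positive and finite, with mass $|\mu|$. The centered Gaussian density of scale $\sigma$ is $h_\sigma$, and $h=h_1$. The indicators of $\{|u|\le R\}$ and its complement are $1_{\le R}$ and $1_{>R}$. Positive constants $c,C$ may change from line to line and never depend on the depth, and $\asymp$ means equality up to such constants.

### 1.4 Organization of the Paper

Section 2 introduces the order structure, Section 3 treats relative stability, and Section 4 studies the deep limit and the lower bound. Proofs are in the appendices.

## 2 Order Structure of the Multilayer Convolutional Kernel

**The representation.** Fix a function
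$$\kappa(t)=\sum_{j\ge0}b_jt^j,\qquad b_j\ge0,\qquad\kappa(1)=\kappa'(1)=1.\tag{A1}$$
On any Hilbert space, let $K(z,w)=\|z\|\|w\|\,\kappa\big(\langle z,w\rangle/(\|z\|\|w\|)\big)$, with $K=0$ if $z=0$ or $w=0$. Its feature map $\varphi$ is positively homogeneous, norm-preserving and non-expansive (Bietti and Mairal, 2019a, Lemma 1). A layer consists of three operators:

- patch extraction, $PX(u)=(X(u+c))_{c\in S}\in L^2(S,\nu)$, with $\nu$ the uniform probability measure on a compact set $S$;
- kernel mapping, $MZ(u)=\varphi(Z(u))$;
- pooling, $A_\sigma Y=h_\sigma*Y$.

We call any finite composition of such operators a *network*. With $P_k$ using the shape $S_k$ and $A_k$ the scale $\sigma_k$, set
$$\Phi_n(x)=A_nM_nP_n\cdots A_1M_1P_1A_0x,\qquad\mathcal K_n(x,x')=\langle\Phi_n(x),\Phi_n(x')\rangle .$$
Signals belong to $L^2(\mathbb R^d,\mathbb R^{p_0}_+)$. We denote by $\angle_n(x,x')$ the angle between $\Phi_n(x)$ and $\Phi_n(x')$, whose cosine is the normalized kernel.

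**A variational formula.** Let
$$\chi(t)=\kappa(t)-t\kappa'(t)=\int_t^1t'\kappa''(t')\,dt'\ \ge0\qquad(0\le t\le1).$$
The second equality uses $\kappa(1)=\kappa'(1)$. On $[0,1]$, the convex function $\kappa$ is the maximum of its tangents. Hence, whenever $\langle z,w\rangle\ge0$,
$$K(z,w)=\max_{0\le t\le1}\big\{\kappa'(t)\langle z,w\rangle+\chi(t)\|z\|\|w\|\big\},\tag{2}$$
with both coefficients non-negative. In particular $K(z,w)\ge\langle z,w\rangle$ and $K(z,w)\ge b_0\|z\|\|w\|$. If $\kappa$ is not the identity, then $\chi>0$ on $[0,1)$ and $0<b_0<1$.

**Cones and orders.** A closed convex cone $\mathcal C$ is *acute* if inner products of its elements are non-negative. The cone $\mathbb R_+^{p_0}$ is acute. If $\mathcal C$ is acute, so are the cone of $\mathcal C$-valued patches and the closed convex cone generated by $\varphi(\mathcal C)$. Each feature map of a signal thus takes values in an acute cone, and we call maps with this property *positive*.

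Write $a\preceq b$ if $\langle a,w\rangle\le\langle b,w\rangle$ for all $w\in\mathcal C$. For $a\preceq b$ in $\mathcal C$ we have $\|a\|^2\le\langle a,b\rangle$, and therefore
$$\|b-a\|^2\le\|b\|^2-\|a\|^2.\tag{3}$$
For positive maps, $X\preceq X'$ is understood pointwise. We also write $X\sqsubseteq X'$ if $\Sigma_X\le\Sigma_{X'}$ pointwise, which makes sense for maps with values in different spaces. Note that $X\preceq X'$ implies $X\sqsubseteq X'$, which implies $|X|\le|X'|$.

**Lemma 1 (Comparison principle).** *On positive maps, every network $F$ is positively homogeneous, preserves $\preceq$ and $\sqsubseteq$, and is sublinear:*
$$F\Big(\int X_t\,d\mu(t)\Big)\preceq\int F(X_t)\,d\mu(t).$$
*In particular, $F(\mu*X)\preceq\mu*F(X)$ and $\|F(\mu*X)\|\le|\mu|\,\|F(X)\|$.*

Taking inner products with $\Phi_n(x')$, or taking norms, gives the following.

**Corollary 2 (Convexity).** *On non-negative signals, $x\mapsto\mathcal K_n(x,x')$ and $x\mapsto\|\Phi_n(x)\|$ are non-decreasing and convex.*

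## 3 Relative Stability to Deformations and Illumination

As in the proof of (1), we assume that patches are adapted to the previous scale:
$$\sup_{c\in S_k}|c|\le\beta\sigma_{k-1}.\tag{A2}$$
The kernel enters through the constant
$$B=1+2\sup\Big\{\frac{t\kappa''(t)}{\kappa'(t)}\ :\ 0<t<1,\ \ t(1-t)\kappa''(t)>\kappa'(t)\Big\},\qquad\sup\emptyset=0,$$
which is finite (Appendix B.1). It equals $1$ for all five kernels listed by Bietti and Mairal (2019a). Indeed, $\kappa''\le2\kappa'$ on $[0,1]$ for the exponential, inverse polynomial, polynomial and Vovk kernels, and $(1-t)\kappa''\le1/\pi<\kappa'$ for the arc-cosine kernel.

### 3.1 Stability Results

The main step is to show that a relative perturbation of one pooling filter produces a comparable relative perturbation of the output, however many layers follow. We denote by $DF(z)a$ the derivative of $F$ at $z$ in the direction $a$.

**Proposition 3 (Perturbation of a pooling filter).** *Let $y$ be a positive map in $L^2$, and let $z=PA_\sigma y$ satisfy $\Sigma_z>0$ everywhere. Let*
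$$a(u)(c)=\int\psi(u,c,v)\,h_\sigma(u+c-v)\,y(v)\,dv,$$
*where $\psi$ is real-valued and $\psi(u,c,v)^2\,h_\sigma(u+c-v)\le(\mu*h_\sigma)(u+c-v)$ for some measure $\mu$. Then every network $F$ satisfies*
$$\|DF(z)a\|^2\le B\,|\mu|\,\|F(z)\|^2 .$$
*The same holds without patch extraction, with $c=0$.*

An infinitesimal deformation amounts to $n+1$ such perturbations, which yields our first main result.

**Theorem 4 (Relative stability).** *Assume (A1) and (A2). Let $x\neq0$ be a non-negative signal, $\omega$ a bounded real function, and $\tau$ a bounded $C^1$ field with $\|\nabla\tau\|_\infty\le1/2$. Set $x'=L_\tau(e^\omega x)$ and*
$$\Delta=\sqrt B\,\Big((n+1)\big(11d+4\beta\sqrt d\big)\|\nabla\tau\|_\infty+2\sqrt d\,\frac{\|\tau\|_\infty}{\sigma_n}+\|\omega\|_\infty\Big).$$
*Then*
$$\angle_n(x,x')\le\Delta,\qquad\Big|\log\frac{\|\Phi_n(x')\|}{\|\Phi_n(x)\|}\Big|\le\Delta,\qquad\frac{\|\Phi_n(x')-\Phi_n(x)\|}{\|\Phi_n(x)\|}\le e^\Delta-1.$$

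### 3.2 Discussion of the Bound

**Predictions.** Any $f$ in the reproducing kernel Hilbert space of $\mathcal K_n$ satisfies $|f(x')-f(x)|\le(e^\Delta-1)\|f\|\sqrt{\mathcal K_n(x,x)}$. Stability is thus governed by the same scale-free quantity as the margin bound. The dependence on the patch size is linear, whereas the constant $C_1$ given for (1) has order $\beta^{d+1}$.

**Role of positivity.** The theorem fails for signed signals. Take $x(u)=w(u)\cos(Nu_1)$, with $w$ a smooth bump, and $\tau(u)=\epsilon N^{-1}\sin(Nu_1)e_1$. As $N\to\infty$, we have $\|\Phi_n(x)\|\le\|A_0x\|\to0$. On the other hand, $L_\tau x$ converges weakly to $J_1(\epsilon)w\ne0$, where $J_1$ is the Bessel function. So $\|\Phi_n(L_\tau x)\|\ge\|A_n\cdots A_0L_\tau x\|$ stays bounded below. A signed signal can be brought within the theorem by storing its positive and negative parts in separate channels, an encoding that commutes with $L_\tau$.

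## 4 The Deep Limit and the Role of Depth

We now consider self-similar architectures:
$$\sigma_k=s^k,\qquad S_k=s^{k-1}[-r,r]^d,\qquad s>1,\quad r>0,\quad\kappa\text{ not the identity}.\tag{A3}$$
After rescaling, all layers are the same operator $TX(u)=(h_s*MPX)(su)$, where $P$ uses the shape $[-r,r]^d$. That is, $\Phi_n(x)(s^nu)=T^nA_0x(u)$. Lemma 1 applies to $T^m$, in the form
$$T^m(\mu*X)\preceq\mu_{(m)}*T^mX,$$
where $\mu_{(m)}$ is the image of $\mu$ under $u\mapsto s^{-m}u$.

### 4.1 Decay and Collapse

Let $\delta$ be a Dirac mass at the origin with color $(1,\dots,1)/\sqrt{p_0}$. We identify $A_0\delta$ with $h$, and study the rescaled impulse response $H_n=T^nh$.

**Lemma 5 (Profile of the impulse response).** *Let $v_n=\sum_{j=0}^ns^{-2j}$. The function $u\mapsto\log\|H_n(u)\|+|u|^2/(2v_n)$ is Lipschitz with constant $r\sqrt d/(s-1)$.*

The spatial profile of $H_n$ is therefore controlled uniformly in $n$, which allows us to compare any other signal with it.

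**Theorem 6 (Deep limit).** *Assume (A1) and (A3). There is $\gamma_d\in(0,d/2)$ such that $\|\Phi_n(\delta)\|\asymp\sigma_n^{-\gamma_d}$. For every integrable non-negative signal $x\ne0$, there is $\theta(x)>0$ such that*
$$\|\Phi_n(x)-\theta(x)\Phi_n(\delta)\|=o(\sigma_n^{-\gamma_d}).$$
*Consequently, $\mathcal K_n(x,x')/\mathcal K_n(\delta,\delta)\to\theta(x)\theta(x')$ and $\angle_n(x,x')\to0$ for any two such signals.*

### 4.2 Optimality of the Dependence on Depth

For the linear kernel, $\Phi_n$ is isometric to a single Gaussian pooling, so Theorem 4 with $n=0$ gives a bound independent of depth. Its decay exponent is $d/2$, which is additive in the dimension. Every non-linear kernel breaks this additivity.

**Proposition 7 (Strict subadditivity).** *For fixed $\kappa,s,r$ as in (A1) and (A3), and $d\ge2$, we have $\gamma_d<\gamma_1+\gamma_{d-1}$.*

To exploit this gap in the plane, consider $F\times F$, where $F\subset\mathbb R$ looks like an interval over $m$ consecutive scales, like a point over the next $m$, and so on. The network sees alternately a square and a point, and loses a factor $s^{-m\gamma_2}$ per period. After one axis is compressed by $s^m$, it sees a line at every scale and loses $s^{-2m\gamma_1}$. A fixed linear map thus changes the norm exponentially in $n$. Splitting this map into small steps leads to the following result.

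**Theorem 8 (Lower bound).** *Assume (A1), (A3) and $d\ge2$. There are $c,n_0>0$ such that, for all $n\ge n_0$ and $0<\epsilon\le1/2$, some compactly supported non-negative signal $x$ and some smooth field $\tau$ satisfy*
$$\|\nabla\tau\|_\infty\le\epsilon,\qquad\|\tau\|_\infty\le\epsilon\sigma_n,\qquad\cos\angle_n(x,L_\tau x)\le\frac1{\cosh(cn\epsilon)} .$$
*Together with Theorem 4, this shows that the supremum of $\angle_n(x,L_\tau x)$ under the first two constraints is $\asymp\min(1,n\epsilon)$.*

## 5 Discussion and Concluding Remarks

On non-negative signals, the stability of the convolutional kernel survives normalization, and the tolerated deformation size has order $1/n$. The signals that attain this limit have structure at all scales up to $\sigma_n$. Any fixed integrable signal, in contrast, eventually acquires the normalized representation of a point.

We have not computed $\gamma_d$, and the lower bound does not cover $d=1$. Our arguments concern the exact continuous representation. Kernels with $\kappa'(1)>1$ make $\chi$ negative near $1$, and finite-dimensional projections need not preserve the cones, so both cases would require other tools.

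## Appendix A. Proof of Lemma 1

The operators $P$ and $A_\sigma$ are linear and preserve cones and $\preceq$. They act on Gram functions by integration against positive measures, so they preserve $\sqsubseteq$.

By (2), $K(z,w)$ is non-decreasing in each of $\langle z,w\rangle$, $\|z\|$ and $\|w\|$. Hence $M$ preserves $\sqsubseteq$. If $z\preceq z'$, then $\|z\|\le\|z'\|$ by (3), so $K(z,w)\le K(z',w)$ for all $w$ in the cone. The vectors $\varphi(w)$ generate the next cone, so $\varphi(z)\preceq\varphi(z')$. Finally, (2) expresses $K(\cdot,w)$ as a maximum of sublinear functions, which gives $\varphi(\int z_t\,d\mu)\preceq\int\varphi(z_t)\,d\mu$.

A composition of monotone sublinear maps is monotone and sublinear. The last claim follows because networks commute with translations. The argument is pointwise, so the order statements also hold for maps of exponential growth. ∎

## Appendix B. Proofs of the Stability Results

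### B.1 Proof of Proposition 3

**Finiteness of $B$.** Since $t\kappa''(t)$ is non-decreasing,
$$\chi(t)\ge t(1-t)\kappa''(t).\tag{4}$$
The values of $t$ in the definition of $B$ therefore satisfy $\chi(t)>\kappa'(t)$, and so stay below some $t_0<1$. On $(0,t_0]$, the ratio of power series $t\kappa''/\kappa'$ is bounded.

**Derivatives.** Use the feature map $\varphi(z)=(\sqrt{b_j}\,\|z\|^{1-j}z^{\otimes j})_{j\ge0}$. Away from $0$, its $j$-th component is smooth, with derivative of norm at most $\sqrt{(1+j)b_j}$. By dominated convergence, $\varphi$ is Gâteaux differentiable away from $0$, and $M$ is Gâteaux differentiable in $L^2$ at maps that vanish nowhere. As $M$ is Lipschitz, the chain rule applies.

Let $z,z'$ be unit vectors with $\rho=\langle z,z'\rangle>0$. Decompose $a=\alpha z+\zeta$ and $a'=\alpha'z'+\zeta'$, with $\zeta\perp z$ and $\zeta'\perp z'$. Put $p=\langle\zeta,z'\rangle$ and $p'=\langle z,\zeta'\rangle$. Termwise differentiation gives
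$$\begin{aligned}\langle D\varphi(z)a,\varphi(z')\rangle&=\kappa'\langle a,z'\rangle+\chi\alpha,\\ \langle D\varphi(z)a,D\varphi(z')a'\rangle&=\kappa'\langle a,a'\rangle+\chi\alpha\alpha'+\kappa''pp',\end{aligned}\tag{5}$$
where all functions are evaluated at $\rho$, and the last term is absent if $\rho=1$.

**An invariant convex set.** Given maps $(X,a,g)$ with $X$ positive and $\Sigma_X>0$, define functions of $(u,v)$ by
$$\ell=\frac{\langle a(u),X(v)\rangle+\langle X(u),a(v)\rangle}{2\Sigma_X(u,v)},\quad w=\frac{\langle g(u),X(v)\rangle+\langle X(u),g(v)\rangle}{2\Sigma_X(u,v)},\quad q=\frac{\langle a(u),a(v)\rangle}{\Sigma_X(u,v)}.$$
Call the triple *admissible* if $(\ell,w,q)$ always lies in
$$\Gamma=\{(\ell,w,q):\ w\ge\ell^2,\ \ q\le Bw-(B-1)\ell^2\}.$$
This set is closed and convex. It contains every point with $q\le\ell^2\le w$, and it is stable under decreasing $q$. We claim that if $(X,a,g)$ is admissible, then so is $(F(X),DF(X)a,DF(X)g)$ for every network $F$.

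For $P$ and $A_\sigma$, the new value of $(\ell,w,q)$ is a weighted mean of old values, and the claim follows from convexity.

For $M$, fix $(u,v)$. By homogeneity we may assume that $z=X(u)$ and $z'=X(v)$ are unit vectors, and we use the notation of (5) with $a=a(u)$, $a'=a(v)$. Nothing changes if $\rho=1$, so let $\rho<1$. Let $(\bar\ell,\bar w,\bar q)\in\Gamma$ be the average of the values at $(u,u)$ and $(v,v)$. Then
$$\bar\ell=\tfrac12(\alpha+\alpha'),\qquad\bar q=\tfrac12(\|a\|^2+\|a'\|^2)\ge\alpha\alpha'+\|\zeta\|\|\zeta'\|.$$
Set $\pi=\rho\kappa'/\kappa$, so that $1-\pi=\chi/\kappa$. By (5), the new values are
$$\ell^+=\pi\ell+(1-\pi)\bar\ell,\qquad w^+=\pi w+(1-\pi)\bar w,\qquad q^+=\pi q+(1-\pi)\alpha\alpha'+\frac{\kappa''}{\kappa}pp'.$$
In particular $w^+\ge(\ell^+)^2$. To bound $q^+$, we distinguish two cases.

*Case 1: $\rho(1-\rho)\kappa''\le\kappa'$.* The reflection exchanging $z$ and $z'$ sends $\zeta$ to $\zeta+p(z-z')/(1-\rho)$. By Cauchy–Schwarz,
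$$\langle\zeta,\zeta'\rangle+\frac{pp'}{1-\rho}\le\|\zeta\|\|\zeta'\|.$$
The numbers $\ell_1=\alpha+p/\rho$ and $\ell_2=\alpha'+p'/\rho$ have mean $\ell$, so $\ell_1\ell_2\le\ell^2$. Expanding $\rho q=\langle a,a'\rangle$ gives $\langle\zeta,\zeta'\rangle=\rho(q-\ell_1\ell_2)+pp'/\rho$. Therefore
$$pp'\le\rho(1-\rho)\big(\|\zeta\|\|\zeta'\|+\rho(\ell^2-q)_+\big).$$
Using (4) for the first term and the case assumption for the second, we obtain
$$q^+\le\pi\max(q,\ell^2)+(1-\pi)\bar q .$$
Since $(\ell,w,\max(q,\ell^2))\in\Gamma$, convexity gives $(\ell^+,w^+,q^+)\in\Gamma$.

*Case 2: $\rho(1-\rho)\kappa''>\kappa'$.* By (4), $\chi>\kappa'$, so $\pi<1/2$. Also $\rho\kappa''/\kappa'\le(B-1)/2$. Since $p+p'=2\rho(\ell-\bar\ell)$,
$$\frac{\kappa''}{\kappa}pp'\le\frac{\rho^2\kappa''}{\kappa}(\ell-\bar\ell)^2\le(B-1)\,\pi(1-\pi)(\ell-\bar\ell)^2 .$$
The identity $\pi\ell^2+(1-\pi)\bar\ell^2=(\ell^+)^2+\pi(1-\pi)(\ell-\bar\ell)^2$ then yields $q^+\le Bw^+-(B-1)(\ell^+)^2$. This proves the claim.

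**Conclusion.** Return to the maps $z,a$ of the proposition, and let $g=\mu*z$. Then $g$ has the same integral expression as $a$, with $\psi$ replaced by $G=(\mu*h_\sigma)/h_\sigma\ge\psi^2$. At a pair $(u,u')$, the value of $(\ell,w,q)$ for $(z,a,g)$ is a mean of the points
$$\Big(\frac{\psi+\psi'}2,\frac{G+G'}2,\psi\psi'\Big)\in\Gamma,$$
where primes denote evaluation at $(u',c,v')$. The weights are $h_\sigma(u+c-v)h_\sigma(u'+c-v')\langle y(v),y(v')\rangle\ge0$. So $(z,a,g)$ is admissible, and so is its image under $F$. Multiplying $q\le Bw$ by $\Sigma_{F(z)}$ and integrating over the diagonal gives
$$\|DF(z)a\|^2\le B\,\langle DF(z)g,F(z)\rangle .$$
By Lemma 1, $F(z+tg)\preceq F(z)+t\,\mu*F(z)$ for $t>0$. The inner product is thus at most $\langle\mu*F(z),F(z)\rangle\le|\mu|\|F(z)\|^2$. ∎

### B.2 Proof of Theorem 4

For non-negative $x\ne0$ we have $\Sigma_{A_0x}>0$, and all later operators preserve this property.

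**Infinitesimal deformations.** Let $V$ be a $C^1$ field with $V$ and $\nabla V$ bounded, and let $U_\eta X=X\circ(I+\eta V)$. Since $U_\eta$ commutes with $M$,
$$\Phi_n(U_\eta^{-1}x)=W_n(\eta)M_nW_{n-1}(\eta)\cdots M_1W_0(\eta)x,$$
where $W_k(\eta)=U_\eta P_{k+1}A_kU_\eta^{-1}$ for $k<n$, and $W_n(\eta)=A_nU_\eta^{-1}$. These are integral operators with respective kernels
$$h_{\sigma_k}\big(u+c-v+\eta(V(u)-V(v))\big)\det(I+\eta\nabla V(v)),\qquad h_{\sigma_n}\big(u-v-\eta V(v)\big)\det(I+\eta\nabla V(v)).$$
For small $\eta$, their second derivatives in $\eta$ are dominated by a fixed Gaussian in $u-v$. By Young's inequality, each $W_k$ is differentiable at $0$ in operator norm.

The derivative $W_k'(0)$ has the form considered in Proposition 3. Put $\xi=(u+c-v)/\sigma_k$, with $c=0$ if $k=n$. By (A2), $|u-v|\le(|\xi|+\beta)\sigma_k$, so
$$|\psi_k|\le\|\nabla V\|_\infty\big(d+\beta|\xi|+|\xi|^2\big)\quad(k<n),\qquad|\psi_n|\le d\|\nabla V\|_\infty+|\xi|\,\|V\|_\infty/\sigma_n .$$
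Let $E=\exp(|\xi|^2/(8d)-1/4)$. Elementary maximizations give $1\le1.3E$, $|\xi|\le1.6\sqrt d\,E$ and $|\xi|^2\le3.8\,d\,E$. Moreover,
$$\frac{h_{\sigma_k/\sqrt d}*h_{\sigma_k}}{h_{\sigma_k}}(\sigma_k\xi)=(1+1/d)^{-d/2}e^{|\xi|^2/(2d+2)}\ge E^2 .$$
If $|\psi_k|\le LE$, Proposition 3 therefore applies with $\mu=L^2h_{\sigma_k/\sqrt d}$, of mass $L^2$. Summing the $n+1$ terms of the chain rule gives
$$\Big\|\frac{d}{d\eta}\Phi_n(U_\eta^{-1}x)\Big|_{\eta=0}\Big\|\le\sqrt B\Big((n+1)(5.1d+1.6\beta\sqrt d)\|\nabla V\|_\infty+1.6\sqrt d\,\frac{\|V\|_\infty}{\sigma_n}\Big)\|\Phi_n(x)\|.\tag{6}$$

**Integration along a path.** First follow $x^t=e^{t\omega}x$ for $t\in[0,1]$. Proposition 3, with $\psi=\omega(v)$ and $\mu$ a Dirac mass of weight $\|\omega\|_\infty^2$, gives
$$\|\partial_t\Phi_n(x^t)\|\le\sqrt B\,\|\omega\|_\infty\|\Phi_n(x^t)\|.$$
Next follow $x^t=(e^\omega x)\circ(I-\tau)\circ(I-(1-t)\tau)^{-1}$, which joins $e^\omega x$ to $x'$. It satisfies $x^{t+\eta}=x^t\circ(I+\eta V_t)^{-1}$, where $V_t=\tau\circ(I-(1-t)\tau)^{-1}$. We have $\|V_t\|_\infty=\|\tau\|_\infty$ and $\|\nabla V_t\|_\infty\le2\|\nabla\tau\|_\infty$, and (6) applies at each $t$.

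Along the concatenated path, $\int\|\partial_t\Phi_n\|/\|\Phi_n\|\,dt\le\Delta$. The integrand bounds both the speed of $\Phi_n/\|\Phi_n\|$ on the unit sphere and $|\partial_t\log\|\Phi_n\||$. This gives the first two inequalities, and Grönwall's inequality gives the third. ∎

## Appendix C. Proofs Related to the Deep Limit

### C.1 Proof of Lemma 5

Say that a positive map $J$ is *$L$-regular* if $J(u')\preceq e^{L|u-u'|}J(u)$ for all $u,u'$. Then $\log|J|$ is $L$-Lipschitz. Suppose that $H_n=e^{-|u|^2/(2v_n)}J$ with $J$ being $L_n$-regular, as holds for $n=0$ with $L_0=0$. Then
$$e^{|u|^2/(2v_n)}PH_n(u)(c)=e^{-u\cdot c/v_n-|c|^2/(2v_n)}J(u+c)$$
defines a $(L_n+r\sqrt d/v_n)$-regular map. So does its image $\tilde J$ under $M$, by monotonicity and homogeneity. Completing the square in the pooling integral gives
$$H_{n+1}(u)=\mathrm{const}\cdot e^{-|u|^2/(2v_{n+1})}\ \mathbb E\,\tilde J\Big(\frac{v_n}{s\,v_{n+1}}u+Z\Big),$$
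where $Z$ is a centered Gaussian vector whose law does not depend on $u$. We may thus take $v_{n+1}L_{n+1}=(v_nL_n+r\sqrt d)/s$. It follows that $L_n\le v_nL_n\le r\sqrt d/(s-1)$. ∎

### C.2 Preliminary Estimates

**Profiles.** Let $a_n=\|H_n\|$. Since $v_n\ge1$ is bounded, Lemma 5 gives
$$c\,a_ne^{-|u|^2}\le|H_n|(u)\le C\,a_ne^{-|u|},\tag{7}$$
and the same bounds for $|PH_n|$.

**Narrow cones.** In a cone generated by values of $\varphi$, we have $\langle a,a'\rangle\ge b_0\|a\|\|a'\|$. This holds for generators by (2), and extends by the triangle inequality. For vectors and maps in such a cone, it follows that
$$\|a\|\le b_0\|a'\|\ \Rightarrow\ a\preceq a',\qquad\Big\|\int a_t\,d\mu\Big\|\ge\sqrt{b_0}\int\|a_t\|\,d\mu,\qquad\sqrt{b_0}\,|X|\sqsubseteq X\sqsubseteq|X|.\tag{8}$$

**Tails.** Suppose that $f\ge0$ is bounded below by a positive constant on some ball. Covering $\mathbb R^d$ by lattice translates of that ball gives measures with
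$$e^{-|u|}\le\mu*f,\qquad1_{>R}\,e^{-|u|}\le\mu_R*f,\qquad|\mu_R|\to0\ \text{ as }R\to\infty.\tag{9}$$
By (7)–(9), there are $R_0$ and $\mu_0$ with $|\mu_0|\le1/2$ such that
$$1_{>R_0}H_n\preceq\mu_0*H_n\qquad\text{for all }n\ge1.\tag{10}$$

**Separated patches.** Let $O_\pm$ be the unit balls centered at $\pm te_1$. For $u\in O_\pm$ and $c\in[-r,r]^d$, Lemma 5 gives $|H_n|(u+c)\asymp|H_n|(u)\,e^{\mp tc_1/v_n}$, uniformly in $t$ and $n$. The cosine between patches at $u\in O_+$ and $u'\in O_-$ is thus at most $C/\int e^{2tc_1/v_n}d\nu(c)$. Fixing $t$ large, we get, for all $n$,
$$\text{the angle between }PH_n(u)\text{ and }PH_n(u')\text{ is at least }\pi/3\quad(u\in O_+,\ u'\in O_-).\tag{11}$$

### C.3 Proof of Theorem 6

**Existence of the exponent.** By (9) and Lemma 1, $\|T^me^{-|\cdot|}\|\asymp\|T^me^{-|\cdot|^2}\|\asymp a_m$. Then (7) and (8) give
$$a_{n+m}=\|T^mH_n\|\asymp\big\|T^m|H_n|\big\|\asymp a_na_m .$$
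Fekete's lemma, applied to $Ca_n$ and to $1/(ca_n)$, yields $a_n\asymp\lambda_d^n$ for some $\lambda_d>0$. Since $\|\Phi_n(\delta)\|=s^{nd/2}a_n$, we define $\gamma_d$ by $\lambda_d=s^{-\gamma_d-d/2}$.

**The exponent is positive.** Let $f=|PH_n|$. Then $\|f\|=a_n$, $\|f\|_{L^1}\le Ca_n$, and $a_{n+1}\le s^{-d/2}\|h_s*f\|$. The Fourier transform of $f$ is bounded by $Ca_n$, so at least half of its energy lies outside a fixed ball around the origin. Hence $a_{n+1}\le(1-c)s^{-d/2}a_n$, and $\gamma_d>0$.

**The exponent is below $d/2$.** Let $I_n=\|\int H_n\|$. By (7) and (8), $I_n\asymp a_n$. With $z=PH_n$, we have $\|\int z\|=I_n$, and therefore
$$s^{2d}I_{n+1}^2-I_n^2=\iint\big(K(z(u),z(v))-\langle z(u),z(v)\rangle\big)\,du\,dv .$$
The integrand is non-negative. On $O_+\times O_-$ it is at least $(\kappa(1/2)-1/2)\,c\,a_n^2$, by (7) and (11), and $\kappa(1/2)>1/2$. So $I_{n+1}\ge(1+c)s^{-d}I_n$, and $\gamma_d<d/2$.

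**Strict monotonicity.** Suppose $z\preceq z'$ and $\|z'\|\ge(1+\eta)\|z\|$. We claim that
$$\varphi(z')\succeq(1+\eta_1)\varphi(z),\qquad\eta_1=\int_1^{1+\eta}\chi(1/t)\,dt>0.\tag{12}$$
Take $\|z\|=1$, a unit vector $w$ in the cone, and $\rho=\langle z,w\rangle$. By (2),
$$K(z',w)\ge(1+\eta)\,\kappa\Big(\frac\rho{1+\eta}\Big)=\kappa(\rho)+\int_1^{1+\eta}\chi(\rho/t)\,dt\ge(1+\eta_1)\kappa(\rho),$$
because $\chi$ is non-increasing and $\kappa(\rho)\le1$. This proves (12).

**Collapse.** Constants may now depend on $x$. Let $X_n=T^nA_0x$ and $d\mu^x=\sqrt{p_0}\,\|x(u)\|\,du$. Then $X_0\preceq\mu^x*H_0$, so $X_n\preceq\mu^x_{(n)}*H_n$ and $\|X_n\|\le Ca_n$. Define
$$\Lambda=\inf\{|\mu|:\ H_k\preceq\mu*X_k\text{ for some }k\ge1\}.$$
The previous bound gives $\Lambda>0$. Applying (8) and (9) with $f=|X_1|$ gives $\Lambda<\infty$.

Fix $\eta\in(0,1)$, and a pair $(\mu,k)$ as in the definition with $|\mu|\le(1+\eta)\Lambda$. By Lemma 1,
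$$H_n\preceq Z_n:=\mu_{(n-k)}*X_n\qquad(n\ge k).$$
Suppose that $\|Z_n\|\ge(1+\eta)a_n$ for infinitely many $n$. We show that this forces $\Lambda\le(1-\eta')|\mu|$, where $\eta'>0$ does not depend on $(\mu,k)$.

We have $|PZ_n|\le Ca_n\,\mu_{(n-k)}*\mu^x_{(n)}*e^{-|\cdot|}$, and both measures concentrate at the origin as $n\to\infty$. Hence $|PZ_n|\le Ca_n$, and there is $R$, independent of $(\mu,k)$, such that $\|1_{>R}PZ_n\|\le\eta a_n/4$ for all large $n$. Choose such an $n$ with $\|Z_n\|\ge(1+\eta)a_n$, and set
$$U=\{u:\ |u|\le R,\ \ |PZ_n|(u)\ge(1+\eta/4)|PH_n|(u)\}.$$
Then
$$(1+\eta)a_n\le\|PZ_n\|\le(1+\eta/4)a_n+Ca_n\mathrm{vol}(U)^{1/2}+\eta a_n/4,$$
so $\mathrm{vol}(U)\ge c\eta^2$.

By (12) with $\eta/4$, we have $MPZ_n\succeq(1+\eta_11_U)MPH_n$. After pooling and rescaling, $1_UMPH_n$ has pointwise norm at least $c(\eta)a_n$ on $\{|u|\le R_0\}$, by (7) and (8). The first part of (8) then gives
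$$TZ_n\succeq(1+\eta_21_{\le R_0})H_{n+1},$$
with $\eta_2>0$ independent of $\mu,k,n$. Using (10), and writing $\delta_0$ for the unit mass at the origin,
$$(1+\eta_2)H_{n+1}\preceq TZ_n+\eta_2\,\mu_0*H_{n+1}\preceq(\delta_0+\eta_2\mu_0)*\mu_{(n+1-k)}*X_{n+1}.$$
Thus $\Lambda\le\frac{1+\eta_2/2}{1+\eta_2}|\mu|$, as announced.

Now take $|\mu|$ so close to $\Lambda$ that this inequality fails. Then $\|Z_n\|<(1+\eta)a_n$ for all large $n$, and (3) gives $\|Z_n-H_n\|\le\sqrt{3\eta}\,a_n$. Moreover, $X_n$ is the convolution of $h$ with a map of norm at most $Ca_n$. Translating it by $v$ changes it by at most $C\min(1,|v|)a_n$, so $\|Z_n-|\mu|X_n\|=o(a_n)$. Altogether,
$$\limsup_n\|\Lambda X_n-H_n\|/a_n\le\sqrt{3\eta}+C\eta .$$
Since $\eta$ is arbitrary, the theorem holds with $\theta(x)=1/\Lambda$. ∎

## Appendix D. Proofs of the Lower Bound

It suffices to consider one channel. Superscripts indicate the spatial dimension.

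### D.1 Proof of Proposition 7

Let $E_n(u)=H^{(1)}_n(u_1)\otimes H^{(d-1)}_n(u_2,\dots,u_d)$. This is a positive map for the cone generated by elementary tensors, and $E_0=h$. It satisfies (7) with $\|E_n\|$ in place of $a_n$, and (8) with $b_0^2$ in place of $b_0$. Hence it satisfies (10) for suitable $R_0,\mu_0$.

The patches of $E_n$ are tensor products. The cosine between those at $\tilde u$ and $\tilde v$ is therefore a product $\rho\rho'$ of cosines of the two factors. Consequently,
$$(\Sigma_{TE_n}-\Sigma_{E_{n+1}})(u,v)=\iint h_s(su-\tilde u)\,h_s(sv-\tilde v)\,|PE_n|(\tilde u)\,|PE_n|(\tilde v)\,\big(\kappa(\rho\rho')-\kappa(\rho)\kappa(\rho')\big)\,d\tilde u\,d\tilde v .$$
Chebyshev's association identity gives
$$\kappa(\rho\rho')-\kappa(\rho)\kappa(\rho')=\sum_{i<j}b_ib_j(\rho^i-\rho^j)(\rho'^i-\rho'^j)\ge b_0(1-b_0)(1-\rho)(1-\rho').$$

Fix $\tilde v$. In each factor, by (11) and the triangle inequality for angles, all patches from one of the two balls $O_\pm$ make an angle at least $\pi/6$ with the patch at $\tilde v$. So $(1-\rho)(1-\rho')\ge c$ for all $\tilde u$ in one of four fixed products of balls.

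For $|u|\le R_0$, the factors depending on $\tilde u$ thus integrate to at least $c\|E_n\|\ge c|E_{n+1}|(u)$. The remaining integral over $\tilde v$ is at least $|E_{n+1}|(v)$. By symmetry, $\Sigma_{TE_n}\ge(1+c)\Sigma_{E_{n+1}}$ whenever $|u|\le R_0$ or $|v|\le R_0$. Elsewhere, $\Sigma_{TE_n}\ge\Sigma_{E_{n+1}}$. For some $\eta>0$ independent of $n$, this gives
$$(1+\eta1_{\le R_0})E_{n+1}\sqsubseteq TE_n .$$
By (10), $(1+\eta)E_{n+1}\preceq(1+\eta1_{\le R_0})E_{n+1}+\eta\,\mu_0*E_{n+1}$. Lemma 1 now yields
$$(1+\eta/2)\|T^mE_{n+1}\|\le\|T^{m+1}E_n\|\qquad(m\ge0).$$
Iterating, $a_n^{(d)}\ge(1+\eta/2)^na_n^{(1)}a_n^{(d-1)}$. So $\lambda_d>\lambda_1\lambda_{d-1}$, which is the claim. ∎

### D.2 Proof of Theorem 8

Let $m$ be a large integer, $\sigma=s^m\ge2$ and $N=\lfloor\sigma\rfloor$. Until $m$ is fixed below, constants do not depend on it.

**Response to a cube.** We claim that
$$|T^{2m}1_{[0,N)^d}|\ge c\lambda_d^m\,1_{[0,1)^d}.\tag{13}$$
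Since $Z\sqsubseteq MZ$, removing the kernel mappings decreases Gram functions. Without them, $m$ layers evaluate a Gaussian blur of scale $\asymp\sigma$ at points within distance $C\sigma$ of $\sigma u$. Hence $|T^m1_{[0,N)^d}|\ge c(R)1_{\le R}$ for each $R$.

Next, (9) gives $h\le1_{\le R}+\mu_R*h$ with $|\mu_R|\to0$. By Lemma 1,
$$|H_m|\le|T^m1_{\le R}|+|\mu_R|\sup|H_m| .$$
For $R$ large and fixed, (7) implies $|T^m1_{\le R}|\ge c\lambda_d^m$ on $[0,1)^d$. Combining the two estimates through (8) proves (13).

**Response to a thin box.** Let $1\le k<d$, and let $Q=[0,\sigma)^{d-k}\times[0,1)^k$ up to the order of the coordinates. We claim that
$$|T^m1_Q|\le C\lambda_k^me^{-|u|}\le C\lambda_k^m\,\mu*1_{[0,1)^d},\qquad|\mu|\le C.\tag{14}$$
Write $u=(u',u'')\in\mathbb R^{d-k}\times\mathbb R^k$. The patches of $e^{a\cdot u'}$ are all proportional. Therefore $T\big(e^{a\cdot u'}X(u'')\big)$ has the same Gram function as $C_ae^{sa\cdot u'}T^{(k)}X(u'')$, where
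$$C_a=\|e^{a\cdot c'}\|_{L^2(\nu)}\,e^{s^2|a|^2/2}\le e^{C|a|}\qquad(|a|\le1).$$
For any unit vector $a$, we have $1_Q\le Ce^{a\cdot u'/\sigma}h^{(k)}(u'')$. Over $m$ layers, the factors $C_{s^{i-m}a}$, $0\le i<m$, have a bounded product. Lemma 1 gives $|T^m1_Q|(u)\le Ce^{a\cdot u'}|H_m^{(k)}|(u'')$. Minimizing over $a$ and using (7) and (9) proves (14).

**Two multiscale signals.** Define subsets of $\mathbb R$ by $D_{-1}=D_0=\{0\}$ and, for $j\ge0$,
$$D_{j+1}=\{0,\dots,N-1\}+\sigma^2D_j,\qquad F_j=[0,1)+D_j,\qquad G_j=[0,1)+\sigma D_{j-1}.$$
The points of $D_j$ are $1$-separated, and $F_j\subset[0,\sigma^{2j}]$. For $j\ge1$, we have $F_j=[0,N)+\sigma^2D_{j-1}$. For all $j\ge0$, we have $F_j\subset[0,\sigma)+\sigma^2D_{j-1}=\sigma G_j$. Let $f_j$ and $g_j$ be the indicators of $F_j^d$ and $G_j\times F_j^{d-1}$, so that
$$f_j(\sigma u_1,u_2,\dots,u_d)\le g_j(u),\qquad f_0=g_0 .$$

Let $j\ge1$ and $n\ge2m$. Applying (13) and monotonicity to each cube of side $N$ in $F_j^d$ gives $|T^{2m}f_j|\ge c\lambda_d^mf_{j-1}$. By (8),
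$$\|T^nf_j\|\ge c\lambda_d^m\,\|T^{n-2m}f_{j-1}\|.\tag{15}$$

For $g_j$, we cover the support by thin boxes and use sublinearity. By (14) with $k=1$, we get $|T^mg_j|\le C\lambda_1^m\,\mu*\tilde g_j$, where $\tilde g_j$ is the indicator of $F_{j-1}\times G_j^{d-1}$. By (14) with $k=d-1$, we get $|T^m\tilde g_j|\le C\lambda_{d-1}^m\,\mu*g_{j-1}$. Hence
$$\|T^ng_j\|\le C(\lambda_1\lambda_{d-1})^m\,\|T^{n-2m}g_{j-1}\|.\tag{16}$$

By Proposition 7, we can fix $m$ so that the factor in (15) is at least $e$ times the factor in (16). Let $j=\lfloor n/(2m)\rfloor$, and set $x^t(u)=f_j(e^tu_1,u_2,\dots,u_d)$ for $0\le t\le\log\sigma$. We have $A_0x^0\ge cf_j$ and $A_0x^{\log\sigma}\le h*g_j$. Iterating (15) and (16) gives
$$\log\|\Phi_n(x^0)\|-\log\|\Phi_n(x^{\log\sigma})\|\ge j-C\ge cn\qquad(n\ge n_0).\tag{17}$$

**Passing to a small deformation.** All the $x^t$ are supported in $[0,\sigma_n]^d$. Fix a smooth compactly supported field $V$ equal to $u_1e_1$ on $[0,1]^d$. With $k=\lceil C/\epsilon\rceil$ and $\eta=(\log\sigma)/k$, let
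$$\tau(u)=-(e^\eta-1)\,\sigma_nV(u/\sigma_n).$$
For $C$ large, $\|\nabla\tau\|_\infty\le\epsilon$ and $\|\tau\|_\infty\le\epsilon\sigma_n$.

The bijection $I-\tau$ multiplies $u_1$ by $e^\eta$ on $[0,\sigma_n]^d$. The image of this cube contains the cube, so no outside point is mapped into it. Hence $L_\tau x^t=x^{t+\eta}$. By (17), one of the $k$ signals $x=x^{i\eta}$, $0\le i<k$, satisfies
$$\|\Phi_n(L_\tau x)\|=e^{-D}\|\Phi_n(x)\|,\qquad D\ge cn\epsilon .$$

**From norms to angles.** Let $\tilde x=x+e^{-D/2}x(\cdot-v)$. For $|v|$ large, $L_\tau$ leaves the second copy unchanged. Since $\varphi$ is non-expansive and norm-preserving,
$$\|\varphi(z+z')-\varphi(z)-\varphi(z')\|\le2\min(\|z\|,\|z'\|).$$
For fixed maps $Z,Z'$ in $L^2$, the function $\min(|Z|,|Z'(\cdot-v)|)$ tends to $0$ in $L^2$ as $|v|\to\infty$. By induction over the layers, $\Phi_n$ is asymptotically additive on the two copies. The two summands are also asymptotically orthogonal.

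In units of $\|\Phi_n(x)\|$, their norms are $(1,e^{-D/2})$ for $\tilde x$ and $(e^{-D},e^{-D/2})$ for $L_\tau\tilde x$. By Cauchy–Schwarz,
$$\limsup_{|v|\to\infty}\cos\angle_n(\tilde x,L_\tau\tilde x)\le\frac{2e^{-D/2}}{1+e^{-D}}=\frac1{\cosh(D/2)} .$$
Taking $|v|$ large proves the first assertion. The second follows from Theorem 4 and $\arccos(1/\cosh t)\asymp\min(1,t)$. ∎
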